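# The Critical Dimension of Principal Component Highly Adaptive Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal component highly adaptive (PC-HA) estimators replace the $n(2^d-1)$ indicator functions of the Highly Adaptive Lasso (HAL) by $n$ principal components. They are meant for large $d$, but their theory keeps $d$ fixed. We determine how large $d$ can be. For regression with independent covariates and a target of bounded sectional variation, PC-HAL, PC-HAR and PC-HAGL share the critical dimension $c_*\log n$, where $c_*=4.618\ldots$ is given by an explicit series. Below it, all three can be tuned to be consistent. Above it, their predictions at new points tend to zero under every tuning, although HAL remains consistent for $d=n^{o(1)}$. The transition has width of order $\sqrt{\log n}$ and a Gaussian profile. Inside it, the best fit asymptotically equals the target on an explicit set of covariate values and vanishes off that set. The threshold is set by a hidden ridge penalty $2^d/n^2$, which arises because the same points serve as knots and as observations.

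## 1. Introduction

HAL [4] fits a linear combination of orthant indicators, with knots at the observations, under an $L_1$-constraint. Its design matrix $H$ has $n$ rows and $N=n(2^d-1)$ columns. García Meixide, Wang, Schuler and van der Laan [1] restrict the coefficient vector to the span of the $n$ principal directions of $H$. Three norms on this span give PC-HAL, PC-HAR and PC-HAGL. The restriction loses nothing on the training sample, and it is most attractive when $2^d$ is too large for HAL to be computed.

We ask up to what dimension the reduced model still predicts at new points. The answer is $4.618\ldots\times\log n$ for all three estimators. For orientation, this asymptotic formula gives $32$ at $n=10^3$ and $64$ at $n=10^6$. The simulations in [1] have $d/\log n<3.4$, and so lie on the favourable side.

The failure above the threshold applies to every function in the reduced model whose fitted values are bounded in mean square. Changing the penalty, truncating the components or stopping early therefore cannot repair it. It occurs even for $\psi_0(x)=x_1$.

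### 1.1 Statistical estimation problem

Let $D^{(0)}_M([0,1]^d)$ be the class of càdlàg functions with sectional variation norm at most $M$. By [8], these are the mixtures
$$\psi=\int\chi_u\,d\mu(u),\qquad \chi_u(x)=1\{x\ge u\},\tag{1}$$
where $\mu$ is a signed measure on $[0,1]^d$ of total variation at most $M$. In particular $|\psi|\le M$.

**Assumption 1.** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., $X$ is uniform on $[0,1]^d$, and
$$Y=\psi_0(X)+\varepsilon,\qquad E[e^{t\varepsilon}\mid X]\le e^{\sigma^2t^2/2}\ \ (t\in\mathbb R),\qquad \psi_0\in D^{(0)}_M([0,1]^d).$$
The constants $M,\sigma$ are fixed, and $d=d_n\to\infty$.

This assumption holds throughout. The target may change with $n$, so all results are uniform over the class. Since $H$ depends only on coordinatewise ranks, independent continuous covariates reduce to the uniform case.

Write $P$ for the uniform law, $\|\cdot\|$ for the $L^2(P)$ norm or an operator norm, and $\|y\|_n^2=n^{-1}\sum_iy_i^2$. Functions are identified with their vectors of sample values inside $\|\cdot\|_n$. We call $\hat\psi$ *consistent* if
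$$\rho(\hat\psi,\psi_0)\equiv P\min\{|\hat\psi-\psi_0|,1\}=o_P(1).$$
Equivalently, the squared error of $\hat\psi$ truncated at $\pm(M+1)$ tends to zero in probability.

### 1.2 Theoretical properties in fixed dimension

For fixed $d$, empirical risk minimization under a sectional variation bound has squared error $n^{-2/3}$ up to logarithms [5, 6]. Under additional conditions, the same rate holds for HAL with data knots [7], for Highly Adaptive Ridge (HAR) [3], and for the PC-HA estimators [1]. Closed forms and early stopping are studied in [2]. Our results concern growing $d$ and do not contradict these theorems.

The closest discussion of large $d$ is in [3]. That paper identifies the limiting kernel of HAR and observes that the kernel entries become enormous in high dimension. It proposes down-weighting high-order sections, as is done in quasi-Monte Carlo theory [9]. Its rate theory keeps the dimension fixed.

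### 1.3 Historical context and literature review

That the diagonal of a high-dimensional kernel matrix acts as a ridge penalty is known from [10, 11, 12]. Phase diagrams for kernel regression are available when $n$ is a power of $d$ [13], including for product kernels [14]. Slower growth of $d$ is studied for the Gaussian kernel in [15], under a universality ansatz. In our problem $n$ is exponential in $d$, the kernel is built from the sample, and the diagonal of the limiting kernel varies over exponentially many scales.

The use of a central limit theorem for the logarithms of tensor product eigenvalues is due to Lifshits and Tulyakova [16]; see also [17]. Lemma 1 uses this idea and also identifies the spectral projections as multiplication operators. That step is in the spirit of the noncommutative central limit theorem [18]. To our knowledge, no sharp critical dimension was previously known for HAR or any PC-HA estimator.

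## 2. The PC-working model and its limiting kernel

### 2.1 Definitions of the PC-HA estimators

For $\emptyset\ne s\subset\{1,\dots,d\}$ and $l\le n$, let $\phi_{s,l}(x)=1\{x_s\ge X_{l,s}\}$. Collect these functions in $\phi(x)\in\mathbb R^N$, and write $\psi_\beta=\beta^\top\phi$. The matrix $H$ has rows $\phi(X_i)^\top$. With $\nu(z,x)=\#\{j:z_j\le x_j\}$,
$$K_n(x,x')\equiv\phi(x)^\top\phi(x')=\sum_{l=1}^n\big(2^{\nu(X_l,\,x\wedge x')}-1\big).\tag{2}$$
The matrix $G=HH^\top$ is almost surely invertible, because the columns with $s=\{1\}$ are triangular after sorting.

Let $E_1,\dots,E_n$ be orthonormal eigenvectors of $H^\top H$ with nonzero eigenvalues, and put $\beta(\alpha)=\sum_m\alpha_mE_m$. The PC-working model is
$$D^{(0)}(\mathcal E_n)=\{\psi_{\beta(\alpha)}:\alpha\in\mathbb R^n\}=\{I_ny:y\in\mathbb R^n\},\qquad I_ny=\phi^\top H^\top G^{-1}y.$$
Here $I_ny$ is the unique element of the model with fitted values $y$.

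For $C\in(0,\infty]$, let $\hat\theta_{j,C}$ minimize $\|Y-\psi_{\beta(\alpha)}\|_n$ subject to $\|\alpha\|_j\le C$, where $\|\alpha\|_3\equiv\|\beta(\alpha)\|_1$. The choices $j=1,2,3$ are PC-HAL, PC-HAR and PC-HAGL. Each vector of fitted values is the projection of $Y$ onto a closed convex set containing zero. Hence
$$\|\hat\theta_{j,C}\|_n\le\|Y\|_n=O_P(1),\qquad \hat\theta_{j,\infty}=I_nY.\tag{3}$$

### 2.2 The critical constant

The limiting kernel is
$$K(x,x')=E\,2^{\nu(X,\,x\wedge x')}=\prod_{j=1}^d(1+x_j\wedge x_j').$$
Let $\mathcal H$ be its reproducing kernel Hilbert space and $T=T_1^{\otimes d}$ its integral operator.

The function $u=T_1f$ solves $-u''=f$ with $u'(0)=u(0)$ and $u'(1)=0$. Let $t_1<t_2<\cdots$ be the positive roots of $t\tan t=1$. The eigenvalues and orthonormal eigenfunctions of $T_1$ are then
$$\mu_k=t_k^{-2},\qquad e_k(x)=\Big(\frac{2+2t_k^2}{2+t_k^2}\Big)^{1/2}\cos\{t_k(1-x)\}.$$
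They satisfy $\langle1,e_k\rangle^2=2/\{t_k^2(t_k^2+2)\}$.

**Definition 1.** Let $\ell=(\log T_1)1=\sum_k(\log\mu_k)\langle1,e_k\rangle e_k$. The series converges uniformly, so $\ell$ is bounded. Its mean and standard deviation on $[0,1]$ are
$$\omega=-\sum_{k\ge1}\frac{4\log t_k}{t_k^2(t_k^2+2)}\approx0.2601,\qquad v\approx0.349.$$
The critical constant is
$$c_*=\frac{2}{\log2-\omega}\approx4.618.$$

We write $r_n=(\log n)/d$ and $r_*=1/c_*\approx0.2165$.

### 2.3 Two structural results

Let $\Pi_\tau$ project onto the eigenfunctions of $T$ with eigenvalue at least $\tau$. Then
$$\|(I-\Pi_\tau)f\|^2\le\tau\|f\|_{\mathcal H}^2,\qquad \|\Pi_\tau\psi\|_{\mathcal H}^2\le\|\psi\|^2/\tau.\tag{4}$$
In high dimension, truncating the spectrum of a bounded variation function amounts to truncating its domain. Put
$$A(\tau)=\Big\{x:\sum_{j=1}^d\ell(x_j)\ge\log\tau\Big\},$$
and let $\Phi$ be the standard normal distribution function.

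**Lemma 1 (Spectral truncation is spatial truncation).** *As $d\to\infty$, uniformly in $\tau>0$ and $\psi\in D_M^{(0)}([0,1]^d)$,*
$$\|\Pi_\tau\psi-\psi1_{A(\tau)}\|=o(1),\qquad \|\psi1_{A(\tau)}\|^2=\Phi\Big(\frac{\omega d-\log\tau}{v\sqrt d}\Big)\|\psi\|^2+o(1).$$

The relevant value of $\tau$ comes from the term $l=i$ in $K_n(X_i,X_i)$, which equals $2^d-1$. Define
$$\lambda_n=\frac{2^d}{n^2},\qquad \mathcal Q(f)=\|f\|_n^2+\lambda_n\|f\|_{\mathcal H}^2,\qquad R_ny=\arg\min_{f\in\mathcal H}\big\{\|y-f\|_n^2+\lambda_n\|f\|_{\mathcal H}^2\big\}.$$
The normal equation gives $\mathcal Q(R_ny)=\langle y,R_ny\rangle_n$, and hence $\mathcal Q(R_ny)\le\|y\|_n^2$.

**Proposition 1 (The hidden ridge penalty).** *Suppose $\limsup r_n\le0.217$.*

1. *With probability tending to one, $\|f\|\le3\,\mathcal Q(f)^{1/2}$ for all $f\in\mathcal H$.*
2. *$\sup_{\|y\|_n\le1}\|I_ny-R_ny\|=o_P(1)$.*

Thus, at new points, even an interpolating element of the PC-working model behaves as a ridge fit with penalty $\lambda_n$. By Lemma 1, the target lives at eigenvalues $e^{\omega d+O(\sqrt d)}$. The two scales meet at $d=c_*\log n$.

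## 3. Consistency and collapse of PC-HA estimators

**Theorem 1 (Critical dimension).**

1. *Suppose $\limsup d/\log n<c_*$. For each $j\in\{1,2,3\}$ there is $C_n\in(0,\infty]$, depending only on $j$, $n$ and $d$, such that $\hat\theta_{j,C_n}$ is consistent.*
2. *Suppose $\liminf d/\log n>c_*$. There are deterministic sets $\Omega_n$ with $P(\Omega_n)\to1$ such that*
$$\sup\big\{\|\theta1_{\Omega_n}\|:\ \theta\in D^{(0)}(\mathcal E_n),\ \|\theta\|_n\le1\big\}=o_P(1).$$
*Consequently, uniformly in $j$ and $C$,*
$$\rho(\hat\theta_{j,C},0)=o_P(1),\qquad \|\hat\theta_{j,C}-\psi_0\|^2\ge\|\psi_0\|^2-o_P(1).$$

**Corollary 1 (Data-driven tuning).** *Select $C$ from $\{2^i:i\in\mathbb Z,\ |i|\le n\}\cup\{\infty\}$ by minimizing the squared error of the truncated fit on an independent validation sample of size $n$. If $\limsup d/\log n<c_*$, each of the three selected estimators is consistent.*

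The collapse is caused by the reduction, since HAL on the same columns survives much longer. The sectional weights proposed in [3] also avoid it, if their decay parameter is $1/d$.

**Proposition 2 (Comparison with HAL).** *Suppose $\log d=o(\log n)$. Then HAL with $\|\beta\|_1\le n^{1/4}$ is consistent. So is PC-HAR computed from the rescaled columns $d^{-|s|/2}\phi_{s,l}$, with $C_n=n^{-1/4}$.*

**Remark 1.** The value of $c_*$ depends on the use of data knots. Least squares over a suitable ball of $\mathcal H$ is consistent whenever $\limsup d/\log n<1/\{\log(3/2)-\omega\}\approx6.88$. There is thus a range of dimensions in which PC-HAR collapses while its limiting kernel learns.

**Remark 2.** The implementation in [2] centres the design and adds an unpenalized intercept. Above the threshold, such fits collapse to the sample mean $\bar Y$. Both remarks are proved in Appendix E.

## 4. The critical window

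**Theorem 2 (Limiting fit and risk).** *Suppose that*
$$\frac{2\log n-(\log2-\omega)d}{v\sqrt d}\longrightarrow z\in\mathbb R,$$
*and let $A_n=A(2^d/n^2)$, so that $P(A_n)\to\Phi(z)$.*

1. *The interpolant satisfies $\|I_nY-\psi_01_{A_n}\|=o_P(1)$.*
2. *For each fixed $R$, uniformly over $\theta\in D^{(0)}(\mathcal E_n)$ with $\|\theta\|_n\le R$,*
$$\|\theta-\psi_0\|^2=\|\theta-\psi_01_{A_n}\|^2+\Phi(-z)\|\psi_0\|^2+o_P(1).$$

*In particular, for $j=1,2,3$,*
$$\inf_C\|\hat\theta_{j,C}-\psi_0\|^2=\Phi(-z)\|\psi_0\|^2+o_P(1),$$
*and any tuning that attains this value gives a fit within $o_P(1)$ of $\psi_01_{A_n}$.*

An optimally tuned fit is therefore accurate on a fraction $\Phi(z)$ of the population and predicts zero on the rest. The set on which it is accurate depends neither on the target nor on the noise.

All results concern zero-order splines and independent covariates. Below the threshold we prove consistency and make no claim about optimal rates. Besides elementary constants, the proofs use two numerical evaluations, one series and one univariate integral, which are recorded in Appendix E.

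## 5. Notation index

| Symbol | Description |
|---|---|
| $H$, $G$ | HAL design matrix and $HH^\top$ |
| $K_n$, $K$ | Empirical and limiting kernels |
| $T$, $\mathcal H$, $\Pi_\tau$ | Integral operator, Hilbert space and spectral projections of $K$ |
| $I_n$, $R_n$ | PC interpolation and ridge regression in $\mathcal H$ |
| $\lambda_n$, $\mathcal Q$ | Hidden penalty $2^d/n^2$ and the associated quadratic form |
| $\ell$, $\omega$, $v$ | $(\log T_1)1$, its mean and its standard deviation |
| $r_n$, $r_*$ | $(\log n)/d$ and $1/c_*$ |
| $\lesssim$ | Inequality up to a constant independent of $n$, $d$ and $\psi_0$ |

## Appendix A. Spectral lemmas

### A.1 Proof of Lemma 1

Put $\mathcal L=(\log T-\omega d)/\sqrt d$ and $Z(x)=\sum_j\{\ell(x_j)-\omega\}/\sqrt d$.

**Step 1: exponentials.** We show that for each fixed $t$, uniformly in $\psi$,
$$\|e^{it\mathcal L}\psi-e^{itZ}\psi\|\to0.\tag{5}$$
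By (1), it suffices to take $\psi=\chi_u$. Since $\|\chi_u\|^2\le\exp(-\sum_ju_j)$, we may assume $\sum_ju_j\le R$ for an arbitrary fixed $R$.

For a scalar $u$, define
$$\zeta_u(h)=\langle T_1^{ih}\chi_u,\,e^{ih\ell}\chi_u\rangle,\qquad Q=\log T_1-\ell,$$
where $\ell$ acts by multiplication. We have $|\langle\chi_u,e_k\rangle|\lesssim1/k$ and $|\log\mu_k|\lesssim\log(k+1)$. Thus $\zeta_u$ has a third derivative bounded uniformly in $u$ and $h$. Also
$$\zeta_u(0)=1-u,\qquad \zeta_u'(0)=i\langle Q\chi_u,\chi_u\rangle,\qquad \zeta_u''(0)=-\|Q\chi_u\|^2.$$

The operator $Q$ is symmetric and $Q1=0$. In both derivatives we may therefore replace $\chi_u$ by $1-\chi_u$. The coefficients of $1-\chi_u$ are $O(\min\{u,1/k\})$, so
$$\|Q(1-\chi_u)\|^2\lesssim u\log^2(e/u).$$
Both derivatives are consequently $O(u^{3/4})$.

Take $h=t/\sqrt d$. Since $|\zeta_u|\le1$, the square of the left side of (5) is
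$$2\prod_j(1-u_j)-2\operatorname{Re}\prod_j\zeta_{u_j}(h)\le2\sum_j|\zeta_{u_j}(h)-\zeta_{u_j}(0)|\lesssim|h|\sum_ju_j^{3/4}+d|h|^3.$$
Hölder's inequality gives $\sum_ju_j^{3/4}\le R^{3/4}d^{1/4}$, which proves (5).

**Step 2: indicators.** By Fourier inversion and dominated convergence, $\|F(\mathcal L)\psi-F(Z)\psi\|\to0$ whenever $F$ is a constant plus a smooth function of compact support.

Let $a_d=(\log\tau-\omega d)/\sqrt d$. Passing to a subsequence, assume $a_d\to a\in[-\infty,\infty]$. Given $\epsilon>0$, choose two such functions $F,F_1$ with
$$|1_{[a_d,\infty)}-F|\le F_1\le1\quad\text{for large }d,$$
where $F_1$ is supported in $\{y:|y-a|\le\epsilon\text{ or }|y|\ge1/\epsilon\}$. Replacing the indicator by $F$ costs at most
$$\|F_1(\mathcal L)\psi\|+\|F_1(Z)\psi\|=2\|F_1(Z)\psi\|+o(1).$$
The central limit theorem for $Z$ bounds this by $O(M\sqrt\epsilon)+o(1)$. This proves the first assertion.

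**Step 3: the mass.** The function $\psi^2$ is a mixture of the $\chi_u$ with total variation at most $M^2$. It suffices to compute $P(\chi_u1\{Z\ge a_d\})$ when $\sum_ju_j\le R$ and all $u_j<1$.

A draw from the law of $X$ given $X\ge u$ is obtained by resampling, from $[u_j,1]$, each coordinate of $X$ that lies below $u_j$. The expected change in $Z$ is at most $2R\|\ell\|_\infty/\sqrt d$. The conditional law of $Z$ therefore tends to $N(0,v^2)$, uniformly in such $u$. This proves the second assertion. $\square$

### A.2 Where the leading eigenfunctions live

**Lemma 2.**

1. *There is $t>0$ such that $\|(1+x)^{2t}\,T_1^t\|\le e^{1.211t}$.*
2. *For each $\eta>0$ there are $t>0$ and a continuous $w>0$ such that $\int_0^1\log w\le2t(\omega+\eta)$ and $\|w^{-1/2}T_1^t\|\le1$.*

**Proof.** (1) Let $V(x)=2\log(1+x)$ and
$$B=(\log\mu_2)I+\log(\mu_1/\mu_2)\,e_1\otimes e_1.$$
By Appendix E,
$$\log\frac{\mu_1}{\mu_2}\int_0^1\frac{e_1(x)^2}{1.21-\log\mu_2-V(x)}\,dx=0.9995\ldots<1,\tag{6}$$
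and the denominator is positive. The Cauchy–Schwarz inequality then gives
$$\log(\mu_1/\mu_2)\langle f,e_1\rangle^2\le\int(1.21-\log\mu_2-V)f^2,$$
that is, $V+B\preceq1.21\,I$. Both operators are bounded, and $e^{-tB}T_1^t$ is a contraction. As $t\downarrow0$,
$$\|e^{tV}T_1^t\|\le\|e^{tV}e^{tB}\|\le\|I+t(V+B)\|+O(t^2)\le1+1.21t+O(t^2).$$

(2) For $y>0$, the resolvent $(y+T_1^{-1})^{-1}$ has a positive symmetric Green function. Indeed, this function is built from the positive solutions $\cosh(\sqrt y\,x)+y^{-1/2}\sinh(\sqrt y\,x)$ and $\cosh\{\sqrt y(1-x)\}$.

Any operator $U$ with a positive symmetric kernel satisfies $\langle f,Uf\rangle\le\int f^2\,U1$, because $2f(x)f(x')\le f(x)^2+f(x')^2$. For $0<t<1/2$,
$$T_1^{2t}=\frac{\sin2\pi t}{\pi}\int_0^\infty y^{-2t}(y+T_1^{-1})^{-1}dy.$$
Hence $T_1^{2t}\preceq w$, where $w=T_1^{2t}1$. The eigenfunction expansion gives $w=1+2t\ell+O(t^2)$ uniformly on $[0,1]$. Both claims follow for small $t$. $\square$

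## Appendix B. Proof of Proposition 1

Let $\mathbf K=(K(X_i,X_{i'}))_{i,i'}$, and define
$$G_0=2^dI+n\mathbf K,\qquad \Delta=G-G_0,\qquad \delta_i=K_n(X_i,\cdot)-nK(X_i,\cdot).$$
Put $\epsilon_n=n2^d+(5/2)^d+n^2$.

**Lemma 3.** *For all $n$ and $d$, $E\|\delta_i\|^2\lesssim\epsilon_n$ and $E\|\Delta\|_F^2\lesssim n^2\epsilon_n$, where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof.** For independent uniform $X,X',X''$, factorization over coordinates gives
$$\begin{aligned}E\,4^{\nu(X'',X\wedge X')}&=2^d,& E\,4^{\nu(X,X')}&=(5/2)^d,\\ EK(X,X')^2&=(11/6)^d,& EK(X,X)^2&=(7/3)^d.\end{aligned}\tag{7}$$

Consider (2) at two distinct sample points, or at a sample point and an independent point. Condition on these two arguments. The summands $2^\nu$ whose knot is neither argument are independent with mean $K$. Their total variance has expectation at most $n2^d$. At most two summands remain, and each has second moment $(5/2)^d$. The constants $-1$ sum to $-n$. This gives the bound $O(\epsilon_n)$ for $\delta_i$ and for each off-diagonal entry of $\Delta$.

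On the diagonal, the summand $2^\nu$ with $l=i$ is exactly $2^d$. The same argument gives $E\Delta_{ii}^2\lesssim n(5/2)^d+n^2\le n\epsilon_n$. $\square$

**Part 1.** We use [19, Lemma 3.6]. Let $\Sigma$ and $\Sigma_n$ be the population and empirical second moment operators of $n$ i.i.d. vectors in the unit ball of a Hilbert space. If $9n^{-1}\log(n/\delta)\le y\le\|\Sigma\|$, then with probability at least $1-\delta$,
$$\Sigma+yI\preceq2(\Sigma_n+yI).$$
For $y>\|\Sigma\|$ this inequality is trivial.

Put $b=n\lambda_n/d^2$ and $W=\{x:K(x,x)\le b\}$. Apply the result to $b^{-1/2}1_W(X)K(X,\cdot)$, with $y=d^2/n$ and $\delta=1/n$. With probability tending to one,
$$\|f1_W\|^2\le2\mathcal Q(f)\qquad\text{for all }f\in\mathcal H.$$

For the complement of $W$, use $1_{W^c}(x)\le\{K(x,x)/b\}^{2t}$ and take tensor products in Lemma 2(1):
$$\|1_{W^c}\Pi_{\lambda_n}\|\le(b^2\lambda_n)^{-t}e^{1.211td}=d^{4t}\exp\{-td(3\log2-4r_n-1.211)\}.$$
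This tends to zero, because $3\log2-4(0.217)>1.2114$. By (4),
$$\|f1_{W^c}\|\le o(1)\|f\|+\mathcal Q(f)^{1/2}.$$
Adding the two bounds proves part 1.

**Part 2.** Since $\limsup r_n\le0.217$,
$$n^2\epsilon_n/4^d=n^32^{-d}+n^2(5/8)^d+n^44^{-d}\to0.$$
By Lemma 3, $\|\Delta\|=o_P(2^d)$, and so $\|G^{-1}\|=O_P(2^{-d})$.

Let $\|y\|_n\le1$ and $a=G^{-1}y$. Since $R_ny=n\sum_i(G_0^{-1}y)_iK(X_i,\cdot)$,
$$I_ny=R_n(y-\Delta a)+\sum_ia_i\delta_i.$$
Uniformly in $y$, we have $\|\Delta a\|_n=o_P(1)$, so part 1 gives $\|R_n\Delta a\|=o_P(1)$. Finally,
$$\Big\|\sum_ia_i\delta_i\Big\|^2\le\|a\|_2^2\sum_i\|\delta_i\|^2=O_P(n^2\epsilon_n/4^d)=o_P(1).\qquad\square$$

## Appendix C. Proofs of Theorem 1(2) and Theorem 2

Proposition 1 applies in both cases, because $r_*<0.217$.

### C.1 Proof of Theorem 1(2)

For some $\eta>0$ and all large $n$, we have $\log\lambda_n\ge(\omega+4\eta)d$. Take $t,w$ from Lemma 2(2), and define
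$$\Omega_n=\Big\{x:\sum_j\log w(x_j)\le2t(\omega+2\eta)d\Big\},\qquad \tau=e^{(\omega+3\eta)d}.$$
The law of large numbers gives $P(\Omega_n)\to1$. Taking tensor products in Lemma 2(2) gives
$$\|1_{\Omega_n}\Pi_\tau\|\le e^{t(\omega+2\eta)d}\tau^{-t}=e^{-t\eta d}.$$

Let $f=R_ny$ with $\|y\|_n\le1$, so that $\mathcal Q(f)\le1$. On the event of Proposition 1(1), inequality (4) yields
$$\|f1_{\Omega_n}\|\le3e^{-t\eta d}+(\tau/\lambda_n)^{1/2}\to0.$$
Proposition 1(2) transfers this bound to $I_ny$. The remaining assertions follow from (3) and $|\psi_0|\le M$. $\square$

### C.2 Proof of Theorem 2

Write $g=\psi_01_{A_n^c}$ and $\psi^+=\Pi_{d\lambda_n}\psi_0$. Since $\log d=o(\sqrt d)$, Lemma 1 gives
$$\|\psi^+-\psi_01_{A_n}\|=o(1),\qquad \|g-(I-\Pi_{\lambda_n/d})\psi_0\|=o(1),$$
and $\|g\|^2=\Phi(-z)\|\psi_0\|^2+o(1)$. By (4) and Proposition 1(1), uniformly over $f\in\mathcal H$,
$$|\langle g,f\rangle|\le o(1)\|f\|+M(\lambda_n/d)^{1/2}\|f\|_{\mathcal H}=o_P(1)\,\mathcal Q(f)^{1/2}.\tag{8}$$

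**Part 2.** By (8) and Proposition 1(2), $\langle g,\theta\rangle=o_P(1)$ uniformly over the stated $\theta$. Now expand the square of $\theta-\psi_0=(\theta-\psi_01_{A_n})-g$.

**Part 1.** The $\mathcal H$-valued average $n^{-1}\sum_i\{g(X_i)+\varepsilon_i\}K(X_i,\cdot)$ has variance $O((3/2)^d/n)$. This is $o(\lambda_n)$, because $n(3/4)^d\to0$. Hence, uniformly in $f$,
$$|\langle g+\varepsilon,f\rangle_n-\langle g,f\rangle|=o_P(1)\,\mathcal Q(f)^{1/2}.\tag{9}$$

Take $f=R_nY-\psi^+$. The normal equation for $R_nY$ gives
$$\mathcal Q(f)=\langle\psi_01_{A_n}-\psi^+,f\rangle_n+\langle g+\varepsilon,f\rangle_n-\lambda_n\langle\psi^+,f\rangle_{\mathcal H}.$$
Each term is $o_P(1)\mathcal Q(f)^{1/2}$. For the first, use Markov's inequality. For the second, use (8) and (9). For the third, use $\lambda_n\|\psi^+\|_{\mathcal H}^2\le M^2/d$.

Thus $\mathcal Q(f)=o_P(1)$, and Proposition 1 gives $\|I_nY-\psi^+\|=o_P(1)$. The last assertion of the theorem follows from parts 1 and 2 and (3). $\square$

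## Appendix D. Proof of Theorem 1(1)

We need a lower bound on the spectrum of $G$, a generalization bound that allows data knots, and a good element of the PC-working model.

### D.1 The smallest eigenvalue

For $1/2\le\kappa\le4/5$, define
$$\operatorname{Ent}(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa),\qquad \Xi(\kappa)=\frac{\kappa^2+(1-\kappa)^2}{1+\kappa}+\frac{2\kappa(1-\kappa)}{3/2+\kappa}.$$

**Lemma 4.** *If $n^2\Xi(\kappa)^d\to0$, then with probability tending to one $G\succeq D_\kappa I$, where*
$$D_\kappa=\frac1{400}\,e^{d\operatorname{Ent}(\kappa)}\Big(\frac{1-\kappa}{\kappa}\Big)^{5\sqrt d}.$$

**Proof.** Let $\pi$ be the law of a set $s$ that contains each coordinate independently with probability $\kappa$. Fix $l$, put $u_j=1-X_{l,j}$, and define
$$U(s)=\sum_j(1\{j\in s\}-\kappa)\log(1/u_j).$$
Under $\pi$, this variable is centred and $E_\pi U^4\le10(E_\pi U^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
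$$2(E_\pi U^2)^{1/2}\pi(U>0)^{1/2}\ge E_\pi|U|\ge\frac{(E_\pi U^2)^{3/2}}{(E_\pi U^4)^{1/2}},$$
so $\pi(U>0)\ge1/40$. By Chebyshev's inequality, the event $\{U>0,\ |s|\le\kappa d+5\sqrt d\}$ has probability at least $1/100$. It excludes $s=\emptyset$. Let $\pi_l$ be $\pi$ conditioned on this event. Then
$$\sum_s\pi_l(s)^2\le\max_s\pi_l(s)\le\frac1{4D_\kappa}.$$

Put $S_{ll}=0$ and $S_{li}=\sum_s\pi_l(s)\phi_{s,l}(X_i)$ for $i\ne l$. If $\beta=H^\top a$, then $\sum_s\pi_l(s)\beta_{s,l}=((I+S)a)_l$. By the Cauchy–Schwarz inequality,
$$a^\top Ga=\|\beta\|_2^2\ge4D_\kappa\|(I+S)a\|_2^2.$$

It remains to show $\|S\|=o_P(1)$. Since $1\{U>0\}\le e^{U/2}$,
$$S_{li}\le100\prod_j\Big[(1-\kappa)u_j^{\kappa/2}+\kappa u_j^{(\kappa-1)/2}1\{X_{i,j}\ge X_{l,j}\}\Big].$$
Given $u_j$, the second moment of the $j$-th factor is
$$\{\kappa^2+(1-\kappa)^2\}u_j^\kappa+2\kappa(1-\kappa)u_j^{\kappa+1/2},$$
whose mean is $\Xi(\kappa)$. Hence $E\|S\|_F^2\le10^4n^2\Xi(\kappa)^d\to0$. $\square$

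### D.2 Generalization with data knots

**Lemma 5.** *Let $\mathcal B=\{\beta:\|\beta\|_1\le a,\ \|\beta\|_2\le b\}$, with deterministic $a,b\in(0,\infty]$ depending on $n$. Suppose one of the following tends to zero:*

- *(a) $b^2\{2^d/n+(3/2)^d\}$;*
- *(b) $a^2(\log N)/n$;*
- *(c) $a^2m(\log N)/n^2+b^2(n/m)^{q-1}\{(q+2)/(q+1)\}^d$, for a fixed integer $q\ge1$ and some $m=m_n\ge2q$.*

*Let $\hat\beta,\beta^\circ$ lie in $\mathcal B$ with probability tending to one. Suppose $\|\psi_{\beta^\circ}-\psi_0\|_n=o_P(1)$ and, with probability tending to one, $\|Y-\psi_{\hat\beta}\|_n\le\|Y-\psi_{\beta^\circ}\|_n$. Then $\psi_{\hat\beta}$ is consistent.*

**Proof.** Draw an independent sample $X_1',\dots,X_n'$. Let $\mathcal F$ be the class obtained by using all $2n$ points as knots, with the same bounds $a,b$. It contains $\{\psi_\beta:\beta\in\mathcal B\}$. Let $m_j$ be the number of the $2n$ points at which the $j$-th indicator equals one.

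Let $\xi_i$ be conditionally independent centred sub-Gaussian multipliers. Apply the maximal inequality to the columns with $m_j\le m$, and the Cauchy–Schwarz inequality to the others. This gives
$$E\sup_{f\in\mathcal F}|\langle\xi,f\rangle_n|\lesssim\frac{a\sqrt{m\log N}}n+\frac bn\Big(E\sum_jm_j1\{m_j>m\}\Big)^{1/2},\tag{10}$$
where an empty group of columns contributes zero.

For (a), take $m=0$ and use $E\sum_jm_j\le2n\{2^d+2n(3/2)^d\}$. For (b), take $m=2n$.

For (c), note that $q$ specified other points all dominate a knot on the coordinates $s$ with probability $(q+1)^{-|s|}$. Therefore
$$E\sum_j(m_j-1)\cdots(m_j-q)\le(2n)^{q+1}\Big(\frac{q+2}{q+1}\Big)^d.$$
When $m_j>m\ge2q$, the product is at least $2^{-q}m^{q-1}m_j$. Thus (10) tends to zero in all three cases.

Taking $\xi=\varepsilon$, the least squares inequality gives
$$\|\psi_{\hat\beta}-\psi_0\|_n^2\le\|\psi_{\beta^\circ}-\psi_0\|_n^2+4\sup_{\mathcal F}|\langle\varepsilon,f\rangle_n|=o_P(1).$$

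Now put $L_f=\min\{|f-\psi_0|,1\}$, and let $P_n,P_n'$ be the two empirical measures. Jensen's inequality gives
$$E\sup_{\beta\in\mathcal B}|(P-P_n)L_{\psi_\beta}|\le E\sup_{f\in\mathcal F}|(P_n'-P_n)L_f|.$$
The class $\mathcal F$ is unchanged when $X_i$ and $X_i'$ are exchanged, so we may insert Rademacher signs $\xi_i$. The contraction inequality for $1$-Lipschitz maps [20, Theorem 4.12] bounds the result by
$$4E\sup_{\mathcal F}|\langle\xi,f\rangle_n|+2n^{-1/2}=o(1).$$
Hence $PL_{\psi_{\hat\beta}}=o_P(1)$. $\square$

### D.3 A good element of the PC-working model

From now on $\liminf r_n>r_*$. Put
$$\tau=\exp(\omega d-d^{2/3}),\qquad \Lambda=n^2\tau/d.$$
Then $2^d/\Lambda\to0$ exponentially fast in $d$.

**Lemma 6.** *There is $\beta^\circ$ in the span of the $E_m$ with eigenvalue at least $\Lambda$ such that $\|\psi_{\beta^\circ}-\psi_0\|_n=o_P(1)$ and*
$$\|\beta^\circ\|_2^2=O_P\Big(\frac1{n\tau}\Big),\qquad \|\beta^\circ\|_1=O_P\Big(\frac d\tau\Big\{\frac{2^d}n+(7/3)^{d/2}\Big\}\Big).$$

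**Proof.** Let $g=T^{-1}\Pi_\tau\psi_0$. Lemma 1 gives $\|Tg-\psi_0\|\to0$. Also $\|g\|\le M/\tau$ and $\langle g,Tg\rangle\le M^2/\tau$.

Define $\beta^*_{s,l}=\langle g,\phi_{s,l}\rangle/n$. Then $E\|\beta^*\|_2^2\le\langle g,Tg\rangle/n$, and
$$\psi_{\beta^*}(X_i)-Tg(X_i)=\langle\delta_i,g\rangle/n.$$
By Lemma 3,
$$E\|\psi_{\beta^*}-Tg\|_n^2\lesssim\tau^{-2}\{2^d/n+(5/2)^d/n^2+1\}.$$
This tends to zero, since $\omega>0.26$ and $r_n>0.216$ for large $n$.

Let $\beta^\circ$ be the orthogonal projection of $\beta^*$ onto the stated span. Then $\|\beta^\circ\|_2\le\|\beta^*\|_2$, and
$$\|H(\beta^*-\beta^\circ)\|_2^2\le\Lambda\|\beta^*\|_2^2=O_P(n/d).$$
This proves the first two claims.

Write $\beta^\circ=H^\top a^\circ$. Then $\|a^\circ\|_2\le\|H\beta^\circ\|_2/\Lambda=O_P(\sqrt n/\Lambda)$. Since $H$ has entries zero and one,
$$\|\beta^\circ\|_1\le\sum_i|a_i^\circ|G_{ii}\le\|a^\circ\|_2\Big(\sum_iG_{ii}^2\Big)^{1/2}.$$
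By (7), $EG_{ii}^2\lesssim4^d+n(5/2)^d+n^2(7/3)^d\lesssim4^d+n^2(7/3)^d$. The last claim follows. $\square$

### D.4 Choice of the constraints

We choose $C_n$ according to the value of $r_n$. By passing to subsequences, we may assume that $r_n$ stays in one of the ranges below. For every finite choice of $C_n$, the vector $\beta^\circ$ will be feasible with probability tending to one.

**PC-HAR.** Take $C_n^2=d/(n\tau)$. The quantity in Lemma 5(a) is
$$\frac d\tau\Big\{\frac{2^d}{n^2}+\frac{(3/2)^d}n\Big\}.$$
It tends to zero, because $\liminf r_n>r_*>\log(3/2)-\omega$.

**PC-HAL and PC-HAGL when $r_n\le0.265$.** Take $C_n=\infty$, so both estimators equal $I_n\psi_0+I_n\varepsilon$. We have $\Xi(1/2)=7/12$ and $\frac12\log(12/7)>0.269$. By Lemma 4, $G\succeq(2^d/400)I$ with probability tending to one.

The coefficient vector of $I_n\psi_0$ is $\beta^\circ+H^\top G^{-1}(\psi_0-\psi_{\beta^\circ})$. Its squared Euclidean norm is
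$$O_P\{1/(n\tau)\}+o_P(n/2^d)=o_P(n/2^d).$$
It therefore lies, with probability tending to one, in a deterministic ball with $b^2=o(n/2^d)$. Since $n(3/4)^d\to0$, Lemma 5(a) applies with both vectors equal to this one. Thus $I_n\psi_0$ is consistent. For the noise,
$$E\big[\|I_n\varepsilon\|^2\mid X_1,\dots,X_n\big]\le\sigma^2\|G^{-1}\|\int K_n(x,x)\,dx=O_P\{n(3/4)^d\}=o_P(1).$$

**PC-HAL when $r_n>0.265$.** Here $n>1.3^d$. Lemma 3 and (7) give
$$E\|G-2^dI\|_F^2\lesssim n^4(11/6)^d+n^3(7/3)^d+n^2\epsilon_n\lesssim n^4(11/6)^d.$$
The number $J$ of eigenvalues of $G$ that are at least $\Lambda$ is therefore $O_P\{d^2(11/6)^d/\tau^2\}$. The PC coefficients of $\beta^\circ$ have $L_1$-norm at most $\sqrt J\|\beta^\circ\|_2$, so we take
$$C_n^2=\frac{d^3(11/6)^d}{n\tau^3}.$$
Since $\|\beta(\alpha)\|_2\le\|\alpha\|_1$, we can use Lemma 5(a) with $b=C_n$. Its condition holds because
$$\log(11/3)-3\omega-2r_n<-0.01,\qquad \log(11/4)-3\omega-r_n<-0.03.$$

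**PC-HAGL when $r_n>0.265$.** Take
$$C_n=\frac{d^2}\tau\Big\{\frac{2^d}n+(7/3)^{d/2}\Big\}.$$
Then $C_n^2\le e^{\gamma d+o(d)}$ with $\gamma=0.3363$. If $r_n\ge0.305$, we may take $\gamma=0.3273$. For $r_n\ge0.329$, Lemma 5(b) applies with $a=C_n$, since $\log N=O(\log n)$.

For the remaining values of $r_n$, choose $\kappa$ and $q$ from the following table.

| $r_n$ | $\kappa$ | $\Xi(\kappa)$ | $-\frac12\log\Xi(\kappa)$ | $\operatorname{Ent}(\kappa)$ | $\gamma$ | $q$ | Upper bound on $\Gamma$ |
|---|---|---|---|---|---|---|---|
| $[0.265,0.305]$ | $2/3$ | $7/13$ | $0.3095$ | $0.6365$ | $0.3363$ | $2$ | $-0.012$ |
| $[0.305,0.320]$ | $3/4$ | $11/21$ | $0.3233$ | $0.5623$ | $0.3273$ | $5$ | $-0.013$ |
| $[0.320,0.329]$ | $4/5$ | $107/207$ | $0.3299$ | $0.5004$ | $0.3273$ | $10$ | $-0.027$ |

The fourth column shows that Lemma 4 applies. Both $\beta^\circ$ and the PC-HAGL coefficient vector lie in the row space of $H$ and satisfy $\|H\beta\|_2^2=O_P(n)$. With probability tending to one, both therefore satisfy
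$$\|\beta\|_2^2\le b^2\equiv dn/D_\kappa.$$

Apply Lemma 5(c) with $a=C_n$ and $m=n^2/(dC_n)^2\to\infty$. The first term is $(\log N)/d^2\to0$. The second is at most $e^{\Gamma d+o(d)}$, where
$$\Gamma=r_n-\operatorname{Ent}(\kappa)+(q-1)(\gamma-r_n)+\log\frac{q+2}{q+1}.$$
This expression is nonincreasing in $r_n$. Evaluating it at the left endpoint of each range gives the last column, so the second term also tends to zero. $\square$

## Appendix E. Minor proofs

### E.1 Proof of Corollary 1

Each finite $C_n$ in Appendix D satisfies $|\log C_n|=O(\log n)$. Rounding it up to a power of two does not affect the proof, so the grid contains a consistent candidate.

There are $O(n)$ candidates, each bounded after truncation. Given the training data, their validation risk differences are uniformly within $O_P(\sqrt{(\log n)/n})$ of their expectations. The selected candidate is therefore consistent. $\square$

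### E.2 Proof of Proposition 2

Fix $\epsilon>0$. In (1), discard all $u$ with $\sum_ju_j>R$, at an $L^2$ cost of at most $Me^{-R/2}$. For the others, truncate the inclusion–exclusion expansion of $\prod_j(1-1\{x_j<u_j\})$ at order $p$.

With $U=\sum_j1\{X_j<u_j\}$, the truncation error is at most $\binom U{p+1}\le2^{-p-1}3^U$, and $E9^U\le e^{8R}$. For suitable fixed $R$ and $p$, the target is thus within $\epsilon$ of a mixture of orthant indicators in at most $p$ variables. This mixture has total variation at most $M(2d+1)^p$.

Use the grid of mesh $\delta=d^{-3p}=n^{-o(1)}$. By Chernoff's bound, the following hold with probability tending to one:

- every grid cube in every $p$ coordinates contains at least $n\delta^p/2$ observations;
- every coordinate slab of the grid contains at most $2n\delta$ observations.

For each indicator in the mixture, choose a set $s$ of $p$ coordinates containing its variables. Replace the indicator by the average of the $\phi_{s,l}$ whose knots lie in the same grid cube as its own knot. The total error in $\|\cdot\|_n$ is at most $M(2d+1)^p\sqrt{2p\delta}\to0$. The resulting coefficients satisfy
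$$\|\beta\|_1\le n^{o(1)},\qquad \sum_{s,l}d^{|s|}\beta_{s,l}^2\le n^{-1+o(1)}.$$

For the rescaled design, projection onto the row space preserves fitted values and decreases the Euclidean norm. Since $\epsilon$ was arbitrary, both constraint sets contain a function within $o_P(1)$ of $\psi_0$ in $\|\cdot\|_n$.

Lemma 5(b) now proves the claim for HAL. For the rescaled columns, each row of the pooled design has squared norm at most $2n(1+1/d)^d\le2en$. The analogue of (10) with $m=0$ is $O(C_n)=o(1)$, and the rest of the proof of Lemma 5 is unchanged. $\square$

### E.3 Proofs of the remarks

For Remark 1, take $\tau=\exp(\omega d-d^{2/3})$. The ball of radius $M\tau^{-1/2}$ in $\mathcal H$ contains $\Pi_\tau\psi_0$, which is within $o(1)$ of $\psi_0$. Its multiplier complexity is $O(\{(3/2)^d/(n\tau)\}^{1/2})$. This tends to zero in the stated range, so the argument of Lemma 5 applies.

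For Remark 2, the fit is $c+\sum_ia_iK_n(X_i,\cdot)$ with $\sum_ia_i=0$. Its vector $y$ of fitted values has mean $\bar Y$ and satisfies $\|y\|_n\le\|Y\|_n$. It follows that
$$c=\frac{\mathbf 1^\top G^{-1}y}{\mathbf 1^\top G^{-1}\mathbf 1}.$$
By Appendix B, uniformly over vectors $y$ with bounded $\|y\|_n$,
$$2^dn^{-1}\mathbf 1^\top G^{-1}y=\langle1,y-R_ny\rangle_n+o_P(1).$$
The variance bound behind (9) gives $\langle1,R_ny\rangle_n=\langle1,R_ny\rangle+o_P(1)$. This is $o_P(1)$, since $R_ny$ is bounded in $L^2$ and negligible on $\Omega_n$. Hence $c=\bar Y+o_P(1)$, and Theorem 1(2) applies to $I_n(y-c\mathbf 1)$. $\square$

### E.4 Numerical constants

The first eight roots of $t\tan t=1$ are
$$0.860334,\ 3.425618,\ 6.437298,\ 9.529334,\ 12.645287,\ 15.771285,\ 18.902410,\ 22.036497.$$
Their terms in the series for $\omega$ sum to $0.26021$. The remaining terms are negative. Since $(k-1)\pi<t_k<(k-\frac12)\pi$, they contribute between $-1.2\times10^{-4}$ and $-3\times10^{-5}$. Thus $0.26<\omega<0.2602$, which is all that the proofs use.

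In (6), $-\log\mu_2=2.462564$ and $\log(\mu_1/\mu_2)=2.763434$. The integrand is analytic and its denominator exceeds $2.28$. Five-point Gauss–Legendre quadrature gives $0.361694$ for the integral, and hence $0.99952$ for the product.
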